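# Polynomial Rewriting of Abs-Smooth Programs for Generalized Gradients by Unmodified Backward Mode Differentiation in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward mode algorithmic differentiation (AD) of a program that contains absolute values can return a vector that is not a Clarke gradient. Known remedies either change the AD tool or assume something about the program, such as a kink qualification or a trainable bias in every neuron.

This paper shows that it suffices to change the program. Every straight-line program of $C^2$ operations and absolute values can be rewritten in polynomial time into an equivalent program of $C^1$ operations and absolute values on which AD returns a limiting gradient at every point. The size grows at most cubically. In exact arithmetic, the same rewritten program serves every tool that uses one fixed number as the derivative of the absolute value at $0$. For abs-linear programs in $n$ variables the size grows only by a factor $O(n)$, and the vector fields that AD can produce are characterized. In particular, every feed forward ReLU network has an equivalent one of polynomial size whose backpropagated input gradient is everywhere a limiting gradient.

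## 1 Introduction

Subgradient and bundle methods for a non-smooth objective ask for a generalized gradient in the sense of Clarke [Cla90] at each iterate. In practice this request is passed to the backward mode of an AD tool [GW08]. The tool applies the chain rule formally and inserts a fixed number whenever an absolute value is evaluated at $0$. Bolte and Pauwels [BP20, BP21] showed that the result is the gradient almost everywhere, but that it need not be a Clarke gradient at the remaining points.

Two lines of work give guarantees at such points. The first changes the tool. Khan and Barton [KB13] and Griewank [Gri13] break ties by propagating up to $n$ directions, in the spirit of Nesterov's lexicographic derivatives [Nes05]. Khan [Kha18] combines this with the backward mode. Kakade and Lee [KL18] use one random direction and succeed almost surely at constant overhead.

The second line keeps the tool and restricts the program. Lee, Park and Aiken [LPA23] and Park, Chun and Lee [PCL24] treat neural networks of special structure, notably those with bias parameters. Baumgärtner and Bethke [BB24] consider abs-smooth functions, whose only non-smooth operation is the absolute value. They prove correctness under the linear independence kink qualification (LIKQ) of [GW16]. For batch losses of ReLU networks with biases LIKQ can fail, and they show that it is enough for the tool to break ties consistently across samples.

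These hypotheses concern the program, whereas the optimization problem depends only on the function. This raises the question of which abs-smooth functions have a program on which an unmodified tool is correct everywhere, and how large that program must be. If branches or user-defined derivative rules are allowed, a lexicographic method can be coded directly. Neither is available in an abs-normal form or a ReLU network, where every intermediate value is continuous in the input.

The aim of this paper is to show that such a program exists, and can be found in polynomial time, whenever the given program has $C^2$ smooth operations. The tool is assumed to compute exactly and to use the same number for every absolute value at $0$. That number need not be known, and no kink qualification is required. The size grows from $T$ to $O(T^3)$ in general, and to $O(nT)$ for abs-linear programs.

The proof has two parts. It was observed in [BP20] that an expression for the zero function can have a non-zero AD derivative. Here such expressions are used to make the tool follow a prescribed signature. The main difficulty is that the right signature results from many adaptive sign tests, which a continuous program cannot perform. It is shown that, for $N$ real inputs, $N+1$ continuous attempts always contain one that is exact and certifies this.

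The paper is organized as follows. Section 2 introduces programs, standard tools and the lexicographic signature. Section 3 proves the rewriting theorem. Section 4 treats abs-linear programs, and Section 5 draws the consequences for neural networks.

## 2 Abs-smooth Programs and Standard AD Tools

Throughout, arithmetic over $\mathbb R$ is exact, and $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise.

**Definition 1 (program).** A *program* with input $x\in\mathbb R^n$ is a list of variables $v_1,\dots,v_m$ with $v_k=x_k$ for $k\le n$. Each later variable is obtained from earlier ones by one of the following instructions:

- an *arithmetic instruction* $v_k=1$, $v_k=v_i\pm v_j$ or $v_k=v_iv_j$;
- an *absolute value* $v_k=|v_j|$;
- a *library call* $v_k=\psi_k(v_{j_1},\dots,v_{j_r})$, where $\psi_k$ is $C^1$ on an open set containing all arguments that occur. Real constants are the case $r=0$.

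The program *evaluates* $\varphi(x):=v_m(x)$. Its *size* $T$ is $m$ plus the total number of arguments. It is *abs-linear* if it has no product $v_iv_j$ and its library calls are constants or multiplications by constants.

The arguments of the absolute values, in their order of appearance, are the *switching variables* $z_1,\dots,z_s$. An evaluation procedure in abs-normal form,
$$z=c(x,|z|,z),\qquad \varphi(x)=f(x,|z|,z),$$
as used in [BB24], is a program with $s+1$ library calls. Conversely, a program with globally defined library functions takes this form when its smooth instructions are collected. Maxima, minima and $\operatorname{relu}$ are expressed through absolute values as usual.

All $v_k$ are locally Lipschitz. The set $\partial_L\varphi(x)$ of *limiting gradients* consists of the limits of $\nabla\varphi(x_l)$ along sequences $x_l\to x$ of points of differentiability. Its convex hull is the set $\partial_C\varphi(x)$ of Clarke gradients.

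For $x\in\mathbb R^n$ and $\xi\in\mathbb R^s$, the formal chain rule defines row vectors $V_k=V_k(x,\xi)$. For $k\le n$, $V_k$ is the $k$-th unit row. Further,
$$
V_k=\sum_{l=1}^r\partial_l\psi_k\,V_{j_l}\quad\text{for a smooth instruction},\qquad V_k=\xi_iZ_i\quad\text{for } v_k=|z_i|. \tag{1}
$$
Here $Z_i$ is the row belonging to $z_i$, the partial derivatives are taken at the values computed from $x$, and arithmetic instructions count as smooth. If $\xi_iz_i(x)=|z_i(x)|$ for all $i$, then $V_m^T$ is the vector $\nabla\varphi_\xi(x)$ of [BB24].

**Definition 2 (standard tool).** The *standard tool* with constant $\theta\in\mathbb R$ uses (1) with $\xi_i=\operatorname{sign}z_i(x)$ if $z_i(x)\ne0$, and $\xi_i=\theta$ otherwise. The resulting rows are written $\dot v_k$. The tool returns $\dot v_m^T$.

The backward mode accumulates the same sums of products in another order, so it returns the same vector. All six tools in [BB24, Table 1] are standard, with $\theta=0$ or $\theta=1$.

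For a non-zero row, let $\operatorname{fsign}$ denote the sign of its first non-zero entry. Since $Z_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, the recursion
$$
\sigma_i(x):=\operatorname{fsign}\big(z_i(x),\,Z_i(x,\sigma(x)),\,1\big),\qquad i=1,\dots,s, \tag{2}
$$
defines the *lexicographic signature* $\sigma(x)\in\{-1,1\}^s$. Put
$$g(x):=V_m(x,\sigma(x))^T.$$
The next lemma is known from [KB13, Gri13]. A short proof is included for completeness.

**Lemma 3.** For every $x$ it holds that $g(x)\in\partial_L\varphi(x)$. If $\varphi$ is differentiable at $x$, then $g(x)=\nabla\varphi(x)$.

*Proof.* Take all rows at $(x,\sigma(x))$. Let $d=(1,\eta,\dots,\eta^{n-1})^T$, with $\eta>0$ so small that $\operatorname{sign}(Z_id)=\operatorname{fsign}Z_i$ whenever $Z_i\ne0$. By Rademacher's theorem there are points $x_l=x+t_ld+o(t_l)$, $t_l\searrow0$, at which all $v_k$ are differentiable. An induction over $k$ shows
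$$
v_k(x_l)=v_k(x)+t_lV_kd+o(t_l),\qquad \nabla v_k(x_l)^T\to V_k. \tag{3}
$$
For inputs and smooth instructions this is the chain rule. Let $v_k=|z_i|$.

If $z_i(x)\ne0$ or $Z_i\ne0$, then (3) for $z_i$ gives $\sigma_iz_i(x_l)>0$ for large $l$. Hence $v_k=\sigma_iz_i$ near $x_l$ and at $x$, and (3) follows.

Otherwise $V_k=0$ and $v_k(x_l)=o(t_l)$. Moreover $\|\nabla v_k(x_l)\|\le\|\nabla z_i(x_l)\|\to0$, because the absolute value is $1$-Lipschitz.

The case $k=m$ gives the first claim. If $\varphi$ is differentiable at $x$, then (3) yields $\nabla\varphi(x)^Td=V_md$ for all small $\eta$, and these vectors $d$ span $\mathbb R^n$. ∎

## 3 Computing Generalized Gradients without Kink Qualifications

The goal of this section is a program for $\varphi$ on which every standard tool returns $g$. Call a variable *null* if its value is $0$ for every input. The first lemma refines the zero function of [BP20] so that the result does not depend on $\theta$.

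**Lemma 4.** Let $w$ be a variable and $\nu$ a null variable. Append to the program the instructions for
$$
\begin{aligned}
a(w)&:=\tfrac12\big(|w|+|{-w}|\big),\\
\delta(w)&:=w+|w|-\big|w+|w|\big|+\tfrac12\Big(\big||w|\big|-\big|{-|w|}\big|\Big),\\
\gamma(w,\nu)&:=\delta(w+\nu)-\delta(w).
\end{aligned}
$$
Then $a(w)=|w|$, and $\delta(w)$ and $\gamma(w,\nu)$ are null. For every $\theta$,
$$
\dot a=\operatorname{sign}(w)\,\dot w,\qquad \dot\delta=[w=0]\,\dot w,\qquad \dot\gamma=[w=0]\,\dot\nu,
$$
where $\operatorname{sign}(0)=0$.

*Proof.* The values are immediate. At $w=0$ one has $\dot a=\frac12(\theta-\theta)\dot w=0$. The factor multiplying $\dot w$ in $\dot\delta$ is
$$
\begin{aligned}
2-2+\tfrac12(1-1)&=0&&\text{for } w>0,\\
0-\theta\cdot0+\tfrac12(-1+1)&=0&&\text{for } w<0,\\
(1+\theta)-\theta(1+\theta)+\tfrac12(\theta^2+\theta^2)&=1&&\text{for } w=0.
\end{aligned}
$$
Since $w+\nu$ and $w$ have the same value, $\dot\gamma=[w=0](\dot w+\dot\nu)-[w=0]\dot w$. ∎

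For example, $x-\delta(x)$ evaluates the identity, but every standard tool returns $0$ at the origin. So no value of $\theta$ is correct for all programs. On the other hand, $\gamma$ lets the value of one variable switch the derivative of another on and off. This can be used to steer the tool.

**Definition 5 (control).** A *control of length $K$* for a program $P$ is a program that computes functions $h_k$ and $w_{k,i}$ of $x$, for $0\le k\le K$ and $1\le i\le s$, with the following property. For every $x$ some $h_k(x)$ vanishes. For the least such $k$ and every $i$ with $z_i(x)=0$,
$$\sigma_i(x)=1\iff w_{k,i}(x)\ge0.$$

**Lemma 6.** Let $P$ have size $T$ and a control of length $K$ and size $S$. Then there is a program for $\varphi$ of size $O(S+(K+1)T)$ on which every standard tool returns $g(x)$ at every $x$. It is abs-linear if $P$ and the control are.

*Proof.* Run the control. Then run a copy of $P$ in which each $|z_i|$ is replaced by the variable $y_i$ defined through
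$$
\nu_0=\delta(z_i),\qquad \bar\nu_k=\gamma(h_k,\nu_k),\qquad \nu_{k+1}=\nu_k-\bar\nu_k,
$$
$$
y_i=a(z_i)+\sum_{k=0}^K\Big(2\gamma\big(|w_{k,i}|-w_{k,i},\,\bar\nu_k\big)-\bar\nu_k\Big).
$$
All $\nu_k$ and $\bar\nu_k$ are null. Hence $y_i=|z_i|$, and no value in $P$ changes.

Fix $x$ and let $k^*$ be the least index with $h_{k^*}(x)=0$. By Lemma 4, $\dot\nu_k=[z_i=0]\dot z_i$ for $k\le k^*$ and $\dot\nu_k=0$ for $k>k^*$. Thus $\bar\nu_k$ has derivative $[k=k^*][z_i=0]\dot z_i$, and
$$
\dot y_i=\Big(\operatorname{sign}(z_i)+[z_i=0]\big(2[w_{k^*,i}\ge0]-1\big)\Big)\dot z_i=\sigma_i(x)\,\dot z_i.
$$
Therefore the rows of the copy satisfy (1) with $\xi=\sigma(x)$. Each replacement has size $O(K+1)$ and is abs-linear. ∎

It remains to construct a small control. The rule (2) uses signs of quantities that depend on earlier signs, and enumerating all outcomes would take exponential size. The following notion describes such computations.

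**Definition 7 (branching circuit).** A *branching circuit* with input $u\in\mathbb R^N$ is a program without library calls that may also contain instructions $v_k=\operatorname{sign}(v_j)$. Replace each $|v_j|$ by $v_j$ or $-v_j$, and the result of each sign instruction by $-1$, $0$ or $1$, in any way. The polynomials in $\mathbb Z[u]$ that can then occur as arguments of sign instructions are the *test polynomials*.

An integer polynomial is called *$\lambda$-bounded* if its degree is at most $2^\lambda$ and the absolute values of its coefficients sum to at most $2^{2^\lambda}$.

The next lemma says that at one point of $\mathbb R^N$ such polynomials take small non-zero values on at most $N$ widely separated scales. It is a quantitative form of Abhyankar's inequality [Abh56]. The proof uses Siegel's pigeonhole argument and rapidly varying sequences, which are familiar from the witness theorem in [BCSS98].

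**Lemma 8.** Let $N,\lambda\ge1$ be integers, $\Delta:=2\big((N+1)2^\lambda\big)^N$ and $Q\ge2\Delta^2$. Let $p_0,\dots,p_N\in\mathbb Z[u_1,\dots,u_N]$ be $\lambda$-bounded, and put $p_{-1}:=\frac12$. Then no $u\in\mathbb R^N$ satisfies
$$
0<|p_k(u)|\le|p_{k-1}(u)|^Q\qquad\text{for all } k=0,\dots,N. \tag{4}
$$

*Proof.* Put $M:=\Delta^{N+1}$ and $A:=M\,2^{(N+1)\Delta2^\lambda}$. Consider the polynomials $R$ in $N+1$ variables with degree less than $\Delta$ in each variable and coefficients in $\{0,\dots,2A\}$. There are $(2A+1)^M$ of them.

The composition $R(p_0,\dots,p_N)$ has degree less than $(N+1)\Delta2^\lambda$. It is therefore described by $\big((N+1)\Delta2^\lambda\big)^N=M/2$ integer coefficients, each of absolute value at most $2A^2$. As $(4A^2+1)^{M/2}<(2A+1)^M$, two compositions coincide. Taking the difference gives an integer polynomial $R\ne0$ with
$$R(p_0,\dots,p_N)=0.$$
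It has degree less than $\Delta$ in each variable, and its coefficients are at most $2A$ in absolute value.

Assume (4) and write $t_k=|p_k(u)|$, so that $\frac12=t_{-1}>t_0>\dots>t_N>0$. Among the exponent vectors of $R$, let $\alpha$ be the smallest in the lexicographic order that compares the last coordinate first. Let $\beta$ be another exponent vector of $R$, and $k$ the last index at which they differ. Then $\beta_k>\alpha_k$, and
$$
\frac{t^\beta}{t^\alpha}\le t_k\prod_{j=0}^{k-1}t_j^{-\Delta}\le t_{k-1}^{\,Q-k\Delta}\le2^{N\Delta-Q}.
$$
Moreover,
$$
N\Delta+\log_2(2AM)\le(N+1)\Delta(3+2^\lambda)<2\Delta^2\le Q.
$$
Hence the terms of $R(p_0(u),\dots,p_N(u))$ other than the one for $\alpha$ have total absolute value at most $2AM\,2^{N\Delta-Q}t^\alpha<t^\alpha$. The term for $\alpha$ has absolute value at least $t^\alpha$. The sum is therefore non-zero, a contradiction. ∎

For integer-valued tests, adaptive sign queries can be removed by rational approximation of the sign function, see [Mei26, Theorem 17]. That argument uses a known gap around zero. For real inputs there is no such gap, and the following construction searches for one.

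**Theorem 9.** Consider a branching circuit of size $S$ on $\mathbb R^N$ with outputs $o_1,\dots,o_s$ and $\lambda$-bounded test polynomials. One can construct a program without library calls, of size
$$O\big(NS+N^2(\lambda+\log N)\big),$$
that computes $h_k$ and $w_{k,i}$, $0\le k\le N$, with the following property. For every $u$ some $h_k(u)$ vanishes, and for the least such $k$,
$$\operatorname{sign}w_{k,i}(u)=\operatorname{sign}o_i(u)\qquad\text{for all } i.$$

*Proof.* Let $Q=2^q$ be the least power of two allowed in Lemma 8. Then $q=O(N(\lambda+\log N))$. For $\rho>0$ define
$$
\operatorname{sign}_\rho(t):=\frac{|t+2\rho|-|t+\rho|+|t-\rho|-|t-2\rho|}{2\rho},\qquad b_\rho(t):=\max\big(0,\ \rho-\big||t|-\rho\big|\big). \tag{5}
$$
The first function is $0$ for $|t|\le\rho$ and equals $\operatorname{sign}t$ for $|t|\ge2\rho$. The second satisfies $b_\rho(t)\le\min(\rho,|t|)$ and is positive exactly for $0<|t|<2\rho$. In particular, $b_\rho(t)=0$ implies $\operatorname{sign}_\rho(t)=\operatorname{sign}t$.

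*Rounds.* Allow divisions for the moment. Start with $\varepsilon_{-1}=\frac12$. Round $k$ sets $\rho_k:=\frac12\varepsilon_{k-1}^Q$, using $q$ squarings, and evaluates the circuit with $\operatorname{sign}_{\rho_k}$ in place of $\operatorname{sign}$. Let $\varepsilon_k$ be the maximum of $0$ and the values $b_{\rho_k}(t)$ over all arguments $t$ of these instructions. The round is defined if $\varepsilon_{k-1}>0$. If $\varepsilon_k=0$, every modified instruction has returned the true sign of its argument, so the round reproduces the circuit exactly.

*Termination.* If $\varepsilon_k>0$, there is a test polynomial $p_k$ with
$$
\varepsilon_k\le|p_k(u)|<2\rho_k. \tag{6}
$$
To see this, suppose first that some argument satisfies $\rho_k<|t|<2\rho_k$, and take the first one. All earlier modified instructions returned $-1$, $0$ or $1$. So $t$ is the value of a test polynomial, and (6) follows from $\varepsilon_k\le\rho_k$. If there is no such argument, all modified instructions returned $-1$, $0$ or $1$. Then every argument is the value of a test polynomial, and one that attains $\varepsilon_k$ satisfies (6).

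If $\varepsilon_0,\dots,\varepsilon_N$ were all positive, (6) would give
$$0<|p_k(u)|<\varepsilon_{k-1}^Q\le|p_{k-1}(u)|^Q\qquad\text{for } k=0,\dots,N.$$
This contradicts Lemma 8. Hence there is a first $k^*\le N$ with $\varepsilon_{k^*}=0$.

*Removal of divisions.* Write out all $N+1$ rounds, and represent every value by a numerator and a denominator. Inputs and the constant $1$ have denominator $1$. Use the usual rules for sums, products and quotients of fractions, without cancellation, and apply absolute values to numerators only. This gives a division-free program of size $O(N(S+q))$, defined for all $u$. Let $h_k$ and $w_{k,i}$ be the numerators of $\varepsilon_k$ and of the $i$-th output of round $k$.

The only divisors are $2$ and the numbers $2\rho_k$, which are positive for $k\le k^*$. Thus all denominators are positive up to the end of round $k^*$, and the numerators have the signs of the values they represent. The claim does not involve the later rounds. ∎

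The number $N+1$ of rounds cannot be reduced, even with arbitrary continuous $h_k$ and $w_k$. Take the single output
$$o(u)=\prod_{j=1}^N\big(2\operatorname{sign}(u_j)^2-1\big),$$
and let $k(u)$ be the least index with $h_k(u)=0$. For $u'$ close to $u$, continuity gives $k(u')\ge k(u)$, and equality forces $o(u')=o(u)$. Starting at the origin, make the coordinates non-zero one at a time by sufficiently small steps. Each step changes $o$, so the index increases $N$ times.

The main result follows by applying Theorem 9 to the rule (2).

**Theorem 10.** Let $P$ be a program of size $T$ for $\varphi\colon\mathbb R^n\to\mathbb R$ whose library functions are $C^2$. Let
$$N:=n+\sum(1+r)\le T,$$
where the sum runs over the library calls and $r$ is their number of arguments. In time polynomial in $T$ one can construct a program $\widetilde P$ for $\varphi$, of size $O(N^2T)$, on which every standard tool returns
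$$g(x)\in\partial_L\varphi(x)\subseteq\partial_C\varphi(x)\qquad\text{for every } x\in\mathbb R^n.$$
The library functions of $\widetilde P$ are those of $P$, their first partial derivatives, and multiplication by $\frac12$. The construction treats library functions and constants as symbols.

*Proof.* Let $u(x)\in\mathbb R^N$ consist of $x$, the values of the library calls, and the values of their first partial derivatives. It is computed by a program of size $O(T+N^2)$ with $C^1$ library functions.

The signature $\sigma(x)$ is computed from $u(x)$ by the following branching circuit. It repeats the arithmetic instructions and absolute values of $P$, and reads the results of library calls from $u$. Alongside, it propagates the rows by (1). At $|z_i|$ it forms $\tau_0=\operatorname{sign}z_i$ and $\tau_l=\operatorname{sign}(Z_i)_l$ for $l=1,\dots,n$. Then it sets
$$
\chi_{n+1}=1,\qquad \chi_l=\tau_l+(1-\tau_l^2)\chi_{l+1}\quad(l=n,\dots,0),\qquad \sigma_i=\chi_0.
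$$
This is the rule (2), and the circuit has size $O(nT)$.

Now make the replacements of Definition 7. Each $\sigma_i$ becomes a constant $\pm1$. A test polynomial is some $z_i$ or a single entry of some $Z_i$, so it needs only the values and one column of the recursion (1). It is thus obtained from $u$ and $1$ by $O(T)$ additions, subtractions and multiplications. Each such step at most doubles a bound on the degrees, and at most squares a bound $\ge2$ on the coefficient sums. Hence the test polynomials are $\lambda$-bounded with $\lambda=O(T)$.

Theorem 9, composed with $u(x)$, yields a control of length $N$ and size $O(N^2T)$. Lemmas 6 and 3 give the assertion. Every step writes down an explicit list of instructions of polynomial length. ∎

For $C^\infty$ library functions, those of $\widetilde P$ are again $C^\infty$. The theorem also covers several outputs. The sequence in (3) is the same for all variables, so the rows returned by the tool then form a limit of Jacobians.

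## 4 Abs-linear Programs

The control of Section 3 contains products and repeated squarings. For abs-linear programs both can be avoided, and a single direction suffices to determine the signature.

**Theorem 11.** For every abs-linear program of size $T$ for $\varphi\colon\mathbb R^n\to\mathbb R$, there is an abs-linear program for $\varphi$ of size $O(nT)$ on which every standard tool returns $g(x)\in\partial_L\varphi(x)$ at every $x$. If the given constants are rational, it can be constructed in polynomial time in the bit model.

*Proof.* For $\tau\in\{-1,1\}^s$, replacing each $|z_j|$ by $\tau_jz_j$ turns $z_i$ into an affine function $z_i^\tau$. Let $\mathcal F$ be the finite set of these functions. For $\tau=\sigma(x)$ one has $z_i^\tau(x)=z_i(x)$, and the linear part of $z_i^\tau$ is $Z_i(x,\sigma(x))$.

Since $\mathcal F$ is finite and the affine functions form a space of dimension $n+1$, every sufficiently large $Q$ has the following two properties.

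- (a) The vector $d=(Q^{-1},\dots,Q^{-n})^T$ satisfies $|Zd|\le1$ and $\operatorname{sign}(Zd)=\operatorname{fsign}Z$ for every non-zero linear part $Z$ of a member of $\mathcal F$.
- (b) Any $p_0,\dots,p_n\in\mathcal F$, together with $p_{-1}:=1$, satisfy a non-trivial relation $\sum_{k=-1}^nc_kp_k=0$ in which $(n+1)\max_j|c_j|<Q|c_k|$ whenever $c_k\ne0$.

In the rational case, let $D$ be a common denominator of the constants and $B\ge2$ an integer bound on their absolute values. After multiplication by $D^T$, the members of $\mathcal F\cup\{1\}$ have integer coefficients bounded by $H=(BD)^T$. By Cramer's rule there is an integer relation with $|c_j|\le(n+1)!\,H^{n+1}$. So $Q=(n+2)!\,H^{n+1}$ satisfies (b). It satisfies (a) because $Q>nH$, and it has polynomial length.

With $b_\rho$ from (5) and $h_{-1}:=1$, define for $k=0,\dots,n$
$$
\rho_k:=\frac{h_{k-1}}{2Q},\qquad h_k:=\max_ib_{\rho_k}(z_i(x)),\qquad w_{k,i}:=z_i(x+\rho_kd).
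$$
The expression $b_\rho(t)$ is abs-linear in $(\rho,t)$ and also makes sense for $\rho=0$. These formulas therefore form an abs-linear program of size $O(nT)$. By Lemma 6 it suffices to show that this program is a control.

If $h_k(x)>0$, a maximizing index gives $p_k\in\mathcal F$ with $h_k\le|p_k(x)|<2\rho_k$. If this happened for all $k$, then
$$0<|p_k(x)|\le|p_{k-1}(x)|/Q\qquad\text{for } k=0,\dots,n.$$
In the relation (b), evaluated at $x$, the first non-zero term would exceed all others together. Hence some $h_k(x)$ vanishes.

For the least such $k$ one has $\rho_k>0$, and each $z_i(x)$ is either $0$ or at least $2\rho_k$ in absolute value. By (a) and (2),
$$\sigma_i(x)\big(z_i(x)+\rho_kZ_id\big)\ge0\qquad\text{for all } i,$$
where the rows are taken at $(x,\sigma(x))$. An induction over the instructions now gives
$$v_j(x+\rho_kd)=v_j(x)+\rho_kV_jd\qquad\text{for all } j.$$
If $z_i(x)=0$, it follows that $w_{k,i}=\rho_kZ_id$. By (a) and (2), this is non-negative exactly if $\sigma_i(x)=1$. ∎

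The factor $O(n)$ is of the same order as the cost of evaluating (2) in the forward mode.

If size is disregarded, the possible outputs of a standard tool can be described completely. A *cell* of an arrangement of finitely many affine functions is a non-empty set on which each of them has a prescribed sign in $\{-1,0,1\}$. A map is *cellwise constant* if it is constant on the cells of some arrangement.

The necessity of (7) below is the conservativity of AD from [BP20, BP21]. The role of normal vectors in the proof is as in the structure theorem of Lewis and Tian [LT21]. The point of the theorem is that every such field is realized by a program.

**Theorem 12.** Let $\varphi$ be evaluated by an abs-linear program and let $G\colon\mathbb R^n\to\mathbb R^n$. The following are equivalent.

1. Some standard tool returns $G$ on some abs-linear program for $\varphi$.
2. There is an abs-linear program for $\varphi$ on which all standard tools return $G$.
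3. $G$ is cellwise constant, and for all $x,y\in\mathbb R^n$,
$$
\varphi(y)-\varphi(x)=\int_0^1G\big(x+t(y-x)\big)^T(y-x)\,\mathrm dt. \tag{7}
$$

*Proof.* Clearly 2 implies 1.

Assume 1, and let $C$ be a cell of the arrangement $\mathcal F$ of that program. By induction over the instructions, each $z_i$ coincides on $C$ with a member of $\mathcal F$. So the vector $\xi$ used by the tool is constant on $C$, and $|z_i|=\xi_iz_i$ there. Hence $G$ is constant on $C$, and $\varphi(y)-\varphi(x)=G(x)^T(y-x)$ for $x,y\in C$. Any segment splits into finitely many points and open segments, each lying in one cell. Together with the continuity of $\varphi$, this proves 3.

Assume 3. By Theorem 11 and the implication just shown, $g$ also satisfies 3. Choose an arrangement $\ell_1,\dots,\ell_r$ such that $G-g$ equals a constant vector $c_C$ on each cell $C$. Since $C$ is convex, (7) shows that $c_C$ is orthogonal to $C-C$. The cell is relatively open in the common zero set of those $\ell_j$ that vanish on it. Therefore $c_C=\sum_j\beta_j\nabla\ell_j$, with the sum over these $j$. The null variable $\nu=\sum_j\beta_j\delta(\ell_j(x))$ then has $\dot\nu=c_C^T$ on $C$.

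By Lemma 4, the three substitutions
$$
\nu\mapsto\gamma(\ell_j,\nu),\qquad \nu\mapsto\gamma\big(|\ell_j|\mp\ell_j,\ \nu-\gamma(\ell_j,\nu)\big)
$$
multiply $\dot\nu$ by $[\ell_j=0]$ and $[\pm\ell_j>0]$, respectively. For each $j$, apply the one that matches the sign of $\ell_j$ on $C$. This gives a null variable with derivative $[x\in C]\,c_C^T$. Adding these variables, for all cells, to the output of the program from Theorem 11 proves 2. ∎

As an example, let $G(x)$ be the element of least norm in $\partial_C\varphi(x)$. For $x$ in a cell $C$ of $\mathcal F$, the set $\partial_C\varphi(x)$ is the convex hull of the gradients on the open cells whose closure contains $C$. It depends only on $C$, and each of its elements reproduces the increments of $\varphi$ within $C$. Thus $G$ satisfies 3. On a suitable program, for which no polynomial size bound is claimed, AD therefore returns $0$ exactly at the Clarke stationary points.

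## 5 Consequences for Deep Learning

Consider first the differentiation of a fixed network with respect to its input. Here a feed forward ReLU network is an alternating composition of affine maps and componentwise $\operatorname{relu}$, without skip connections.

**Corollary 13.** For every feed forward ReLU network evaluating $\varphi\colon\mathbb R^n\to\mathbb R$ there is a feed forward ReLU network of polynomial size that evaluates $\varphi$ and has the following property. For every fixed value $\mu$ used as $\operatorname{relu}'(0)$, backpropagation with respect to the input returns an element of $\partial_L\varphi(x)$ at every $x$. For rational weights it can be constructed in polynomial time.

*Proof.* Apply Theorem 11 and write each $|t|$ as $2\operatorname{relu}(t)-t$. Backpropagation then acts as the standard tool with $\theta=2\mu-1$. It remains to arrange the program in layers. This needs care, because the usual way of passing a value through a layer changes its AD derivative.

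Write $r=\operatorname{relu}$ and $\kappa=1-2\mu$, and let primes denote AD derivatives. The expression
$$I_b(t)=r(t-b)-r(b-t)+b$$
has value $t$ and derivative $1-\kappa[t=b]$. Define, with two hidden layers each,
$$
R(t)=r(I_{-2}(t)),\qquad E(t)=R(t)-r(-I_1(t))+r(I_{-2}(t)+1)-r(I_0(t)+1).
$$
Their values are $r(t)$ and $t$. Since $r'$ vanishes at negative arguments, $R'(t)=r'(t)$ and
$$
E'(t)=r'(t)+r'(-t)+\kappa\,r'(t+1)\big([t=0]-[t=-2]\big)=1.
$$
For each $\operatorname{relu}$ of the program, use one block of two hidden layers. It applies $R$ to the argument and passes all earlier values through $E$. Affine instructions are merged into the adjacent weights and biases. Values and AD derivatives are unchanged, and width and depth are both $O(nT)$. ∎

In training, $x$ is the vector of trainable parameters and $\varphi^{[j]}$ is the loss for the $j$-th of $J$ samples. The next statement requires no biases. It allows shared weights, recurrence, frozen layers and max-pooling, as long as each loss is written as a program.

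**Corollary 14.** Let $\varphi^{[1]},\dots,\varphi^{[J]}$ be evaluated by programs with $C^2$ library functions, and rewrite each separately by Theorem 10. Let $\mathcal J$ be any non-empty batch. At every $x$, a standard tool applied to the average of the rewritten programs returns
$$
\frac1{|\mathcal J|}\sum_{j\in\mathcal J}g^{[j]}(x)\in\partial_L\Big(\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\varphi^{[j]}\Big)(x).
$$

*Proof.* By Theorem 10 the tool returns the left-hand side. Now concatenate the original programs and average their outputs. The rule (2) for a switching variable involves only its own block. So the vector $g$ of the concatenated program is the average of the $g^{[j]}$, and Lemma 3 applies. ∎

If the samples enter only as constants, one rewriting serves them all. For uniformly drawn batches of fixed size, the output is an unbiased and locally bounded estimate of a limiting gradient of the full loss. Stochastic gradient descent with independent batches is then a stochastic subgradient method in the sense of [DDKL20].

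Suppose that the full loss is definable in an o-minimal structure, that the non-negative step sizes are square summable but not summable, and that the iterates are almost surely bounded. Then, almost surely, every limit point is Clarke stationary [DDKL20, Theorem 4.2 and Section 5]. This holds for every starting point. Without rewriting, [BP20] obtains Clarke stationarity for almost every starting point and almost every scaling of the steps.

## 6 Concluding remarks and open questions

For programs with $C^2$ library functions, the failure of a standard AD tool to return a generalized gradient can always be removed by rewriting. Theorem 10 does so at polynomial cost, for all standard tools at once. Theorem 11 does so within the abs-linear class at a factor $O(n)$, and Theorem 12 describes all fields that AD can return in that class.

These are results about exact arithmetic and about tools that differentiate the program as written. The intermediate values in Theorem 10 can have exponentially many digits. The constants in Theorem 11 have polynomial length, but will usually exceed machine precision. No claim about floating point behaviour is made.

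Although the number of rounds in Theorem 9 is optimal, no lower bound on the size of the rewritten program is proved here. It would be interesting to know whether the factor $n$ in Theorem 11 can be lowered by steering the tool to a different Clarke gradient.
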